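# Interactive proofs of FARNESS beyond total variation distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A prover that sends a constant number of bits can convince a constant-sample verifier that two distributions are far apart in total variation distance. We ask which other distances admit such proofs.

Our main result is an exponential lower bound for the earth mover's distance. Consider pairs of distributions over $\{0,1\}^d$, and let $n=2^d$. In a no-instance, one distribution is obtained from the other by flipping at most *one* bit of each point. In a yes-instance, a $\gamma$ fraction of the mass must move by more than $\gamma d$ bits. For every $\eta>0$ there is a $\gamma>0$ such that, for large $d$, any statistically sound single-prover proof for this problem uses more than $n^{\gamma}$ verifier samples or more than $n^{1-\eta}$ prover bits. This holds with private coins and any number of rounds, whereas $n$ bits and $O(1)$ samples suffice without interaction. It follows that, over $\ell_p^d$ and for a small constant proximity parameter, the cost of proving farness drops from $2^{\Omega(d)}$ to a constant at approximation factor $\Theta(d^{\max(1/p,1/2)})$.

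We also consider arbitrary norms, averaged over an unbounded number of contexts, and allow any positive completeness–soundness gap that is independent of that number. In this setting, the best approximation factor that a one-bit prover achieves at all scales equals the distortion of embedding the norm in $\ell_1$. A $b$-bit prover gains at most a factor of $2^b-1$.

## 1 Introduction

Proving that two distributions differ can be much easier than proving that they agree. A verifier needs $\Omega(\sqrt n)$ samples to be convinced that two distributions over $[n]$ are equal [7]. For the complementary problem, called FARNESS, Goldreich, Herman and Rothblum [9] and Canonne *et al.* [5] showed that a constant number of samples suffices. The prover can even be *laconic*, meaning that it sends $O(1)$ bits.

Two separate phenomena are at work here. The low sample complexity comes from the existence of a test that separates the distributions: given the test, the verifier can estimate its advantage. This applies to any distance defined by a family of bounded tests. The low communication is more surprising. The test may take $n$ bits to describe, and the prover establishes its existence without describing it. This is what makes the proof usable over huge domains, and it is the phenomenon whose extent we study.

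The question matters because, over a huge domain, a large total variation distance may say very little. Changing one pixel in every image of a collection can put the new collection at distance 1 from the old one. A buyer who wants evidence that a dataset is new (the motivating scenario of [5]) needs soundness against such changes. The standard remedy is to take the geometry of the domain into account, as the earth mover's (or Wasserstein) distance does. We show that in high dimension this remedy removes nearly all the savings in communication.

### 1.1 The problems studied

All input distributions have finite support. A *coupling* of $P$ and $Q$ is a pair of jointly distributed random variables $(X,Y)$ with $X\sim P$ and $Y\sim Q$.

**Definition 1.1** (metric FARNESS): *Fix a metric space, $\epsilon>0$ and $0\le r\le R$. The instances of $(\epsilon,r,R)$-FARNESS are pairs $(P,Q)$ of distributions over the space.*

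- *In a YES-instance, every coupling satisfies $\Pr[\mathrm{dist}(X,Y)>R]\ge\epsilon$.*
- *In a NO-instance, some coupling satisfies $\Pr[\mathrm{dist}(X,Y)\le r]=1$.*

The case $r=R=0$ is the problem of [9], and for $r>0$ we call $R/r$ the approximation factor. The *earth mover's distance* $\mathrm{EMD}(P,Q)$ is the minimum of $\mathrm E[\mathrm{dist}(X,Y)]$ over all couplings. It is at least $\epsilon R$ in YES-instances and at most $r$ in NO-instances.

More generally, many distances have the form $N(P-Q)$, where $N$ is a norm on the vectors in $\mathbb R^\Omega$ whose entries sum to zero. For a fixed finite $\Omega$, a verifier with enough samples can learn $P$ and $Q$ by itself. To isolate the contribution of the prover, we average over many *contexts*. An instance with $T$ contexts is a sequence of pairs $(P_x,Q_x)_{x\in[T]}$. A sample of the first distribution is a uniform $x\in[T]$ together with a sample of $P_x$, and likewise for the second. The *distance* of the instance is $\frac1T\sum_xN(P_x-Q_x)$.

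**Definition 1.2** (provable norms): *For $b,c\ge1$, the norm $N$ is* $b$-bit provable within factor $c$ *if for every $\epsilon>0$ there are $t\in\mathbb N$ and $g>0$ such that the following holds for every $T$. There is a proof system with $t$ verifier samples, $b$ prover bits and completeness–soundness gap $g$, whose YES-instances are those of distance at least $c\epsilon$ and whose NO-instances are those of distance at most $\epsilon$.*

### 1.2 The results

Our lower bounds refer to statistical soundness against a single prover. They allow private coins, any number of rounds, verifier messages of any length, unbounded computation, and an honest prover that knows both distributions.

**Theorem 1.3** (lower bound for the hypercube): *For every $\eta\in(0,1)$ there is a $\gamma>0$ such that the following holds for all sufficiently large $d$ and $n=2^d$. In every interactive proof system for $(\gamma,1,\gamma d)$-FARNESS over $\{0,1\}^d$ with the Hamming metric, the verifier takes more than $n^\gamma$ samples or the prover sends more than $n^{1-\eta}$ bits.*

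The bound on the prover is nearly optimal, since a single $n$-bit message and $O(1/\gamma^2)$ samples suffice (see Section 3). With $r=0$ in place of $r=1$, the problem has a laconic constant-sample proof [9]. Thus, soundness against one bit flip raises the prover's communication from a constant to almost the size of the domain.

On the hypercube, the total variation distance approximates EMD within a factor of $d$. By Theorem 1.3, succinct proofs can improve this trivial factor only by a constant.

**Corollary 1.4** (earth mover's distance): *For $\alpha\in(0,1/2]$, consider the problem over $\{0,1\}^d$ whose YES-instances satisfy $\mathrm{EMD}\ge c\alpha$ and whose NO-instances satisfy $\mathrm{EMD}\le\alpha$. For $c=2d$, it has a one-round proof with $O(1/\alpha^2)$ samples and prover bits. For $c=\gamma^2d$, with $\eta,\gamma,d$ as in Theorem 1.3, every proof uses more than $n^\gamma$ samples or more than $n^{1-\eta}$ prover bits.*

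The lower bound carries over to every normed space, and for $\ell_p$ it determines the threshold up to a constant factor.

**Theorem 1.5** (normed spaces): *There is a constant $c_0>0$ such that the following holds for all sufficiently large $d$, all $0<r\le R$ and all $p\in[1,\infty]$. Let $\Gamma=d^{\max(1/p,1/2)}$.*

1. *If $R/r\ge10\Gamma/\epsilon$, then $(\epsilon,r,R)$-FARNESS over $\ell_p^d$ has a one-round proof with $O(1/\epsilon^2)$ samples and prover bits.*
2. *If $\epsilon\le c_0$ and $R/r\le c_0\Gamma$, then every proof for this problem uses at least $2^{c_0d}$ samples or at least $2^{c_0d}$ prover bits. The same holds over every $d$-dimensional normed space if $\epsilon\le c_0$ and $R/r\le c_0\sqrt d$.*

In all our protocols, the honest prover knows the distributions; we do not claim that it is sublinear. Each interactive protocol passes the verifier's samples through a randomized map and then proves farness in total variation. Our last theorem says that, in the setting of Definition 1.2, laconic provers can do essentially nothing else.

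An *$\ell_1$-seminorm* is a convergent sum $\phi(\nu)=\sum_i|g_i(\nu)|$, where the $g_i$ are linear. The *$\ell_1$-distortion* $c_1(N)$ is the infimum of all $D$ such that $N\le\phi\le D\cdot N$ for some $\ell_1$-seminorm $\phi$.

**Theorem 1.6** (laconic proofs and $\ell_1$-embeddings): *Let $\Omega$ be finite, and let $N$ be a norm as above.*

1. *If $c>c_1(N)$, then $N$ is one-bit provable within factor $c$, using one sample and one round.*
2. *If $N$ is $b$-bit provable within factor $c$, using any number of rounds, then $c_1(N)\le(2^b-1)\cdot c$.*

For example, EMD over the planar grid $[s]^2$ has $\ell_1$-distortion $\Omega(\sqrt{\log s})$ [19], so it is not $O(1)$-bit provable within a factor independent of $s$. For the hypercube the distortion is $\Omega(d)$ [15], and so Theorem 1.6 only gives $b\ge\log_2(d/c)-O(1)$. The exponential bound of Theorem 1.3 requires a different argument.

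**Credits and related work.** Proof systems for distributions were introduced by Chiesa and Gur [7]. Their sample–communication trade-offs concern non-interactive and public-coin proofs. Their method for private coins bounds the samples alone, and so it cannot apply to problems that have constant-sample proofs. Herman and Rothblum [12] bound the samples of the honest prover. For proofs of proximity to properties of functions, communication lower bounds appear in [14], under a cryptographic assumption, and in [22], for a property based on Forrelation. Testing without a prover was studied for EMD in [8] and for general families of tests in [4].

Protocol 3.1 is the standard protocol for statistical difference [21], which is used in [5, 9]. The connection between one-bit provers and statistical difference in the computational setting is from [10]. The thresholds in Theorem 1.5 match those for random partitions of $\ell_p^d$ [6, 18], and the noise used in its first part comes from [16]. Theorem 1.6 is modeled on the equivalence between sketching and embedding [2]. For sketching EMD over the hypercube, a lower bound of $\Omega(d/c)$ bits is given in [1].

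Two ideas in the proof of Theorem 1.3 have precedents. Claim 4.6 is in the spirit of the privacy trade-off for the index function [13], and Claim 4.7 uses small-set expansion as in lower bounds for locality-sensitive hashing [17].

**Organization.** Section 2 fixes the model and Section 3 gives the protocols. Section 4 proves Theorem 1.3 and its consequences. Section 5 proves Theorem 1.6.

## 2 Interactive proofs with bounded prover communication

A verifier with *sample complexity* $t$ receives $t$ independent samples from each of $P$ and $Q$, tosses private coins, and exchanges strings with a prover. We may assume that all samples are drawn at the start. The prover's messages are self-delimiting and have total length at most $b$. By inserting empty verifier messages and padding, we may assume that every *transcript* has the form
$$q_0,a_1,q_1,\ldots,a_b,q_b,$$
where each $a_i$ is a bit sent by the prover, each $q_i$ is a string sent by the verifier, and $q_b$ includes the verifier's decision. A *history* is a prefix of a transcript that ends with a verifier message.

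The *value* of an instance, denoted $\mathrm{val}$, is the largest acceptance probability over all prover strategies. By backward induction, it is attained by a deterministic strategy. A proof system has *gap* $g$ if the value of every YES-instance exceeds that of every NO-instance by at least $g$. Except in Definition 1.2 and Section 5, we require value at least $2/3$ on YES-instances and at most $1/3$ on NO-instances.

We use the usual product rule for interaction. Given the inputs of the two parties, the probability of a history $h$ is the product of two factors, one per party. Each factor is the probability that this party sends its messages in $h$ when fed the other party's messages in $h$.

We write $\mathrm{TV}$ for total variation distance and $x_+$ for $\max(x,0)$.

## 3 Proving metric FARNESS via reduction to total variation

We first record the trivial proof system over a finite space of $n$ points. Let $A^R$ be the set of points within distance $R$ of $A$. By the max-flow min-cut theorem,
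$$\min_{\text{couplings}}\Pr[\mathrm{dist}(X,Y)>R]=\max_A\big(P(A)-Q(A^R)\big).\tag{1}$$
The right side is at least $\epsilon$ in YES-instances and is 0 in NO-instances. So the prover can send $A$, using $n$ bits, and the verifier can check it with $O(1/\epsilon^2)$ samples.

The succinct protocols use a *channel*, that is, a randomized map $K$ defined on the domain.

**Protocol 3.1** (guessing through a channel $K$):

1. *The verifier picks one of the two distributions at random, draws a sample $x$ from it, and sends $K(x)$.*
2. *The prover names a distribution.*
3. *The verifier accepts if this is the one it picked.*

The value of this protocol is $\frac12+\frac12\mathrm{TV}(K(P),K(Q))$. If this distance is at least $\delta$ larger in YES-instances than in NO-instances, then $O(1/\delta^2)$ parallel copies and a threshold on the number of correct guesses give a proof system. Indeed, the verifier's choices are independent given its messages, so the prover does best by guessing each of them optimally.

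**The earth mover's distance.** On the hypercube, $\mathrm{TV}\le\mathrm{EMD}\le d\cdot\mathrm{TV}$. Taking $K$ to be the identity gives the upper bound in Corollary 1.4.

**The spaces $\ell_p^d$.** Let $a=R/(3d^{1/p})$, and let $\psi(x)=a^{-1/2}\cos(\pi x/2a)$ on $[-a,a]$ and $\psi(x)=0$ elsewhere. The channel adds independent noise of density $\psi^2$ to each coordinate, and outputs the cell that contains the result in the grid of side $a$.

Two points that can yield the same output are within distance $R$. Hence, YES-instances satisfy $\mathrm{TV}(K(P),K(Q))\ge\epsilon$, since an optimal coupling of the outputs can be pulled back to a coupling of the inputs.

For NO-instances, let $\Psi(x)=\prod_i\psi(x_i)$. Since $\int\psi\psi'=0$ and $\|\psi'\|_2=\pi/2a$, shifting the noise by a vector $v$ changes it in total variation by at most
$$\|\Psi(\cdot-v)-\Psi\|_2\le\|\partial_v\Psi\|_2=\frac{\pi}{2a}\|v\|_2\le\frac{3\pi\Gamma}{2R}\|v\|_p.$$
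This is less than $\epsilon/2$ when $\|v\|_p\le r$, which proves Part 1 of Theorem 1.5.

**Separated supports.** For constant $\gamma$ and large $d$, the problem $(1,1,\gamma d)$-FARNESS over the hypercube also has a laconic constant-sample proof. Let $K$ erase each coordinate independently with probability $\delta=4^{-1/\gamma}$. In NO-instances, the outputs are at distance at most $1-\delta$. In YES-instances, the supports are more than $\gamma d$ apart, so an output is consistent with the other support with probability at most $2^d\delta^{\gamma d}=2^{-d}$.

Thus the obvious candidates for hard YES-instances, such as two random sparse sets, cannot establish Theorem 1.3.

## 4 A lower bound for the hypercube

Our YES-instances consist of many small random subcubes, each slightly biased towards $P$ or towards $Q$. Our NO-instances consist of random edges, each with one endpoint in $P$ and the other in $Q$.

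The cheating prover pretends that an edge is part of a biased subcube. A random edge cannot imitate a bias on an entire subcube, but a flow argument shows that it can imitate the bias exactly on any small subset of it. The cheater therefore postpones its choice of the bias until the verifier has revealed much information about its sample. Before that moment, a prover of low communication can say almost nothing about the relevant subcube. At that moment, the verifier has almost certainly confined its sample to a small subset of the subcube, and there the imitation works.

### 4.1 The hard instances

Fix $\eta$, and choose $\beta\in(0,1/6)$ such that $H(3\beta)\le\eta/4$, where $H$ is the binary entropy. Set
$$\epsilon=\frac{\eta}{64},\qquad\gamma=\frac{\epsilon\beta}{3},\qquad k=\lfloor\beta d\rfloor,\qquad m=\lceil n^{1-\eta/2}\rceil,\qquad\ell=\lceil8\epsilon d\rceil.$$
Hidden constants depend only on $\eta$. Assume towards a contradiction that some proof system uses at most $n^\gamma$ samples and $b\le n^{1-\eta}$ prover bits.

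A distribution $\mu$ over *labelled points* $\omega=(v,\sigma)\in\{0,1\}^d\times\{\pm1\}$ represents the pair $P=\mu(\cdot\mid+)$ and $Q=\mu(\cdot\mid-)$. We modify the verifier so that it draws $t=100\lceil n^\gamma\rceil$ samples from $\mu$, and rejects if it gets too few of either label. The value of a NO-instance remains at most $1/3$. The value of a YES-instance in which each label has probability at least $1/4$ is at least $0.66$.

A *subcube* $z$ is obtained by fixing all but $k$ coordinates. A *signed subcube* is a pair $\theta=(z,s)$ with $s\in\{\pm1\}$. For $v\in z$, let
$$\mu_\theta(v,\sigma)=2^{-k}\cdot\frac{1+\epsilon s\sigma}{2},\qquad\mu_z(v,\sigma)=2^{-k}\cdot\frac12,$$
and let both vanish outside $z$. For a directed edge $e=(x,y)$ of the hypercube, let $\mu_e$ be uniform on $\{(x,+),(y,-)\}$. We use two kinds of random distributions.

- A *cube component* is $\frac1m\sum_{i\in[m]}\mu_{\theta_i}$, for a list $Z=(\theta_1,\ldots,\theta_m)$ of independent uniform signed subcubes.
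- An *edge component* is $\mu_e$, for a uniform directed edge $e$.

Our instances are uniform mixtures of $T=10t^2$ independent components.

**Claim 4.1** (the two extreme mixtures): *A mixture of $T$ edge components is always a NO-instance. A mixture of $T$ cube components is a YES-instance with probability $1-o(1)$.*

**Proof:** For the first assertion, couple the two endpoints of each edge.

For the second, call one of the $Tm$ subcubes *isolated* if it is at distance more than $\beta d$ from all the others. Pick a uniform point in each subcube; these points are independent and uniform in $\{0,1\}^d$. If two subcubes are within distance $\beta d$, then their points are within distance $3\beta d$, which has probability at most $n^{\eta/4-1}$. So a given subcube fails to be isolated with probability at most $Tm\cdot n^{\eta/4-1}=O(n^{2\gamma-\eta/4})=o(1)$.

Hence, with probability $1-o(1)$, a $\frac12\pm o(1)$ fraction of the subcubes are both isolated and positive, and each label has probability $\frac12\pm o(1)$. Let $A$ be the union of the isolated positive subcubes. Then
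$$P(A)=\frac{1+\epsilon}2\pm o(1),\qquad Q(A^{\beta d})=Q(A)=\frac{1-\epsilon}2\pm o(1).$$
Since $\gamma<\min(\epsilon/2,\beta)$, the claim follows from Eq. (1). ∎

**Lemma 4.2** (replacing one component): *Fix $T-1$ components arbitrarily. Replacing a cube component by an edge component in the remaining position decreases the expected value by at most*
$$\frac tT\cdot O(d\cdot n^{-\epsilon\beta})+\frac{t^2}{2T^2}.$$

Applying the lemma $T$ times, the expected values of the two mixtures in Claim 4.1 differ by at most $O(td\cdot n^{-3\gamma})+0.05=0.05+o(1)$. But the expected value of the cube mixture is at least $0.66-o(1)$, and that of the edge mixture is at most $1/3$. This contradiction proves Theorem 1.3. The lemma is proved in Sections 4.2–4.4.

### 4.2 Two facts about subcubes

Let $\kappa=2^{-\epsilon k}$.

**Claim 4.3** (imitating a bias on a small set): *Let $z$ be a subcube, and let $C\subseteq z$ satisfy $|C|\le\kappa2^k$. There is a randomized rule that maps a directed edge $e$ of $z$ to a sign $s$, with the following properties when $e$ is uniform. The sign $s$ is uniform, and for all $v\in C$ and $\sigma,s\in\{\pm1\}$,*
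$$\mathrm E_e\big[\Pr[s\mid e]\cdot\mu_e(v,\sigma)\big]=\tfrac12\,\mu_{(z,s)}(v,\sigma).$$

**Proof:** The edge-isoperimetric inequality [11] says that at least $|S|(k-\log_2|S|)$ edges leave any nonempty subset $S$ of a $k$-dimensional cube. For $S\subseteq C$, this is at least $\epsilon k|S|$.

Give each edge of $z$ capacity 1, give each point of $C$ a supply of $\epsilon k$, and let $z\setminus C$ be the sink. By the max-flow min-cut theorem, the entire supply can be routed. That is, there is a function $\varphi$ on the directed edges of $z$ such that $|\varphi|\le1$, $\varphi(x,y)=-\varphi(y,x)$, and $\sum_y\varphi(v,y)=\epsilon k$ for every $v\in C$.

Let $\Pr[s\mid e]=(1+s\varphi(e))/2$. By antisymmetry, $s$ is uniform. The labelled point $(v,+)$ arises from the $k$ edges that leave $v$, and $(v,-)$ from the $k$ edges that enter it. Hence the expectation in the claim equals
$$\frac1{k2^k}\cdot\frac12\cdot\frac{k+s\sigma\epsilon k}2=\tfrac12\,\mu_{(z,s)}(v,\sigma).\qquad∎$$

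For $S\subseteq\{0,1\}^d$, let $\mathrm{vol}(S)=|S|/n$.

**Claim 4.4** (small sets meet subcubes sparsely): *Let $S\subseteq\{0,1\}^d$, let $z$ be a uniform subcube, and let $v$ be uniform in $z$. Then*
$$\Pr\big[v\in S\text{ and }|S\cap z|>\kappa2^k\big]\le\frac{d+1}{\kappa}\cdot\mathrm{vol}(S)^{1+k/(2d)}.$$

**Proof:** The probability is at most $\Pr[v,v'\in S]/\kappa$, where $v'$ is a second independent uniform point of $z$.

Let $\delta=k/d$, let $x$ be uniform in $\{0,1\}^d$, and obtain $x'$ by re-randomizing each coordinate independently with probability $\delta$. The small-set expansion theorem [20, Sec. 9.5] says that $\Pr[x,x'\in S]\le\mathrm{vol}(S)^{2/(2-\delta)}$, which is at most $\mathrm{vol}(S)^{1+\delta/2}$. The most likely number of re-randomized coordinates is $k$, so this number occurs with probability at least $1/(d+1)$. Conditioned on it, $(x,x')$ is distributed as $(v,v')$. ∎

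### 4.3 The cheating strategy

Fix the other $T-1$ components. Each sample is generated by first choosing a component. Call a sample *special* if it comes from the component being replaced. There is exactly one special sample with probability at most $t/T$, and more than one with probability at most $t^2/(2T^2)$.

We construct a strategy for the edge component that loses nothing when there is no special sample, and loses $O(d\cdot n^{-\epsilon\beta})$ when there is exactly one. This will prove Lemma 4.2.

**Notation for the prover.** For each list $Z$, fix an optimal deterministic strategy for the corresponding mixture, and call it the *strategy of $Z$*. Let $\theta^*=(z^*,s^*)$ be a uniformly chosen entry of the random list $Z$. A single special sample from the cube component may be viewed as a sample of $\mu_{\theta^*}$. We write $\pi(\theta)$ for the (uniform) probability that $\theta^*=\theta$. For a prefix $h$ of a transcript, let
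$$p_h(\theta)=\Pr[\text{the strategy of }Z\text{ agrees with }h\mid\theta^*=\theta].$$
Let $p_h(z)$ be the average of $p_h(z,s)$ over $s$, and let $p_h$ be the average of $p_h(\theta)$ over $\theta$.

**Notation for the verifier.** Let $w_h(\omega)$ be the verifier's factor in the probability of $h$, given that there is exactly one special sample and that it equals $\omega$. Let $w_h(v)$ be its average over the label, and let $w_h$ be its average over all $\omega$. Define
$$L_h(v)=\frac{w_h(v)}{w_h},\qquad L_h(z)=2^{-k}\sum_{v\in z}L_h(v),$$
with $L_h\equiv0$ if $w_h=0$. These likelihood ratios measure how strongly the verifier's messages point to $v$ and to $z$.

A history $h$ is *critical for $z$* if it is not a complete transcript, $L_h(z)\ge4^\ell$, and no earlier history along $h$ satisfies this inequality. The *$z$-truncation* of a transcript is its critical prefix if it has one, and the entire transcript otherwise. For a critical $h$, let
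$$C(h,z)=\Big\{v\in z:\ \big|\{v'\in z:L_h(v')\ge L_h(v)\}\big|\le\kappa2^k\Big\}.$$
Considering a point of $C(h,z)$ that minimizes $L_h$ shows that $|C(h,z)|\le\kappa2^k$.

**Strategy 4.5** (the cheater, given an edge $e$):

1. *Choose a uniform subcube $z$ containing $e$. Draw $Z$ conditioned on $z^*=z$, and follow its strategy until the interaction ends or reaches a history $h$ that is critical for $z$.*
2. *In the latter case, obtain a sign $s$ from $e$ by the rule of Claim 4.3 for $C(h,z)$. Set $s'=s$ with probability $\min(1,\,p_h(z,s)/p_h(z))$, and $s'=-s$ otherwise.*
3. *Draw a new list, conditioned on $\theta^*=(z,s')$ and on its strategy agreeing with $h$. Follow this strategy from now on.*

By symmetry, $z$ is a uniform subcube and $e$ is a uniform directed edge of it. Also, if $s$ is uniform, then each sign $s'$ is obtained with probability $p_h(z,s')/(2p_h(z))$. We compare the cheater with the *honest prover*, who faces the cube component of $Z$ and uses the strategy of $Z$.

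**No special sample.** Here the verifier's behavior does not depend on $e$ or $Z$. Fix $z$ and a transcript $f$, and average the cheater's factor over $e$. If $f$ has no critical prefix, the result is $p_f(z)$. If it has a critical prefix $h$, the result is
$$p_h(z)\sum_{s'}\frac{p_h(z,s')}{2p_h(z)}\cdot\frac{p_f(z,s')}{p_h(z,s')}=p_f(z),$$
where terms of probability zero are omitted. Averaging over $z$ gives $p_f$, which is the honest prover's factor. So the two provers are accepted with the same probability.

**One special sample.** With the honest prover, the triple consisting of $\theta^*$, the special sample and the transcript equals $(\theta,\omega,f)$ with probability
$$\pi(\theta)\,\mu_\theta(\omega)\,w_f(\omega)\,p_f(\theta).\tag{2}$$
Write $\theta=(z,s)$ and $\omega=(v,\sigma)$, and let $h$ be the $z$-truncation of $f$. Say that a *miss* occurs if $h$ is critical and $v\notin C(h,z)$. There are two other cases.

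First, suppose that $h$ is critical and $v\in C(h,z)$. Consider the event that the cheater chooses $z$, both of its signs equal $s$, the special sample is $\omega$, and the transcript is $f$. Summing over $e$ with Claim 4.3, this event has probability
$$\pi(\theta)\,\mu_\theta(\omega)\,w_f(\omega)\cdot\min\big(p_h(z),p_h(\theta)\big)\cdot\frac{p_f(\theta)}{p_h(\theta)}.\tag{3}$$

Second, suppose that $h=f$. Since the average of $\mu_e$ over the directed edges of $z$ is $\mu_z$, the cheater's execution yields $(z,\omega,f)$ with probability $\sum_s\pi(\theta)\mu_\theta(\omega)w_f(\omega)p_f(z)$. This is at least the sum of (3) over $s$.

Now subtract (3) from (2), and sum over the transcripts that extend each truncation. The honest acceptance probability exceeds the cheater's by at most
$$\sum_{\theta,\omega,h}\pi(\theta)\,\mu_\theta(\omega)\,w_h(\omega)\Big[\big(p_h(\theta)-p_h(z)\big)_++p_h(\theta)\cdot\mathbf 1_{\rm miss}\Big],\tag{4}$$
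where $h$ ranges over the $z$-truncations.

To bound (4), consider two experiments. In both, $\theta=(z,s)$ is uniform, the special sample is drawn from the *unbiased* distribution $\mu_z$, and we record $\theta$, the sample and the $z$-truncation. In experiment $\mathcal A$, the prover uses a list conditioned on $\theta^*=\theta$. In experiment $\mathcal B$, it uses an independent list. Thus
$$\mathcal A(\theta,\omega,h)=\pi(\theta)\mu_z(\omega)w_h(\omega)\,p_h(\theta),\qquad\mathcal B(\theta,\omega,h)=\pi(\theta)\mu_z(\omega)w_h(\omega)\,p_h.$$
Let $\Delta=\mathrm{TV}(\mathcal A,\mathcal B)$. We have $\mu_\theta\le2\mu_z$ and
$$\sum_s\big(p_h(z,s)-p_h(z)\big)_+=\tfrac12\big|p_h(z,+)-p_h(z,-)\big|\le\tfrac12\sum_s\big|p_h(z,s)-p_h\big|.$$
Therefore (4) is at most
$$2\Delta+2\Pr_{\mathcal A}[\text{miss}]\ \le\ 4\Delta+2\Pr_{\mathcal B}[\text{miss}].\tag{5}$$

### 4.4 Bounding the two error terms

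The next claim is the only place where the bound on $b$ is used.

**Claim 4.6** (the prover says little before the critical history): $\Delta\le\sqrt{4^\ell b/m}\le2n^{-8\epsilon}$.

**Proof:** For an incomplete history $h$, let $\mathrm{KL}_h(\theta)$ be the Kullback–Leibler divergence between the two laws of the prover's next bit $a$, namely $p_{ha}(\theta)/p_h(\theta)$ and $p_{ha}/p_h$. The pair $(\theta,\omega)$ has the same law in both experiments, and the verifier's moves have the same conditional laws. By the chain rule,
$$\mathrm{KL}(\mathcal A\|\mathcal B)=\sum_{\theta,h}\pi(\theta)\,w_hL_h(z)\,p_h(\theta)\,\mathrm{KL}_h(\theta),$$
where $h$ ranges over the histories that strictly precede a $z$-truncation. These histories satisfy $L_h(z)<4^\ell$. Since all terms are non-negative,
$$\mathrm{KL}(\mathcal A\|\mathcal B)\le4^\ell\sum_{\theta,h}\pi(\theta)\,w_h\,p_h(\theta)\,\mathrm{KL}_h(\theta),\tag{6}$$
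where $h$ now ranges over all incomplete histories.

Consider a third experiment, in which the prover uses the strategy of $Z$ and the special sample is uniform and independent of $(Z,\theta^*)$. Let $F$ be its complete transcript. The pair $(\theta^*,F)$ has law $\pi(\theta)w_fp_f(\theta)$, and the product of its marginals is $\pi(\theta)w_fp_f$. By the same chain rule, the sum in (6) equals the mutual information $I(\theta^*;F)$.

The index of $\theta^*$ is independent of $(Z,F)$, and the entries of $Z$ are independent. Hence
$$I(\theta^*;F)\le\frac1m\sum_{i\in[m]}I(\theta_i;F)\le\frac{I(Z;F)}m\le\frac{b\ln2}m.$$
The last step holds because $F$ is determined by the prover's $b$ bits together with the verifier's coins and samples, and the coins and samples are independent of $Z$.

Pinsker's inequality gives the first bound of the claim. The second follows from $4^\ell\le4n^{\eta/4}$ and $b/m\le n^{-\eta/2}$. ∎

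**Claim 4.7** (misses are rare): $\Pr_{\mathcal B}[\text{miss}]=O(d\cdot n^{-\epsilon\beta})$.

**Proof:** Continue experiment $\mathcal B$ until the transcript $f$ is complete. Let $M$ be the marginal law of $f$, so that a history $h$ is reached with probability $M(h)=w_hp_h$. For $j\ge\ell$, let
$$S_h^j=\{v:\ L_{h'}(v)\ge2^j\text{ for some history }h'\text{ along }h\text{, including }h\text{ itself}\}.$$
These sets grow as the interaction proceeds.

For a fixed $v$, the quantity $L_h(v)M(h)=w_h(v)p_h$ is the probability of reaching $h$ when the special sample is $v$ with a random label. Summing over the histories at which $L_h(v)\ge2^j$ holds for the first time gives $\Pr_M[v\in S_f^j]\le2^{-j}$. Hence
$$\mathrm E_M[\mathrm{vol}(S_f^j)]\le2^{-j}.\tag{7}$$

A miss at the critical history $h$ falls under one of three cases.

*Case 1: $L_h(v)<2^\ell$.* Given $z$ and $h$, a point $v\in z$ has probability $2^{-k}L_h(v)/L_h(z)$. Since $L_h(z)\ge4^\ell$, this case has probability at most $2^{-\ell}$.

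*Case 2: $\mathrm{vol}(S_h^j)>2^{-j/2}$ for some $j\ge\ell$.* Since $S_h^j\subseteq S_f^j$, Eq. (7) and Markov's inequality bound the probability of this case by $\sum_{j\ge\ell}2^{-j/2}\le4\cdot2^{-\ell/2}$.

*Case 3: for some $j\ge\ell$, we have $2^j\le L_h(v)<2^{j+1}$ and $\mathrm{vol}(S_h^j)\le2^{-j/2}$.* Fix $j$. Then $v\in S_h^j$, and since $v\notin C(h,z)$, more than $\kappa2^k$ points of $z$ lie in $S_h^j$.

Compare $\mathcal B$ with the *product experiment*, in which $z$ is uniform, $v$ is uniform in $z$, and $f\sim M$ is drawn independently of both and then truncated. The probability of $(z,v,h)$ in $\mathcal B$ is $L_h(v)$ times its probability in the product experiment. In the present case this factor is less than $2^{j+1}$.

Among the nested sets $S^j_{h'}$ along $f$, let $S$ be the largest one of volume at most $2^{-j/2}$, and let $S=\emptyset$ if there is none. The set $S$ depends only on $f$ and $j$, and in the present case it contains $S_h^j$. Hence $v\in S$ and $|S\cap z|>\kappa2^k$. In the product experiment, $S$ is independent of $(z,v)$, so Claim 4.4 applies. Using $S\subseteq S_f^j$ and Eq. (7), the probability in $\mathcal B$ of Case 3 with this $j$ is at most
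$$2^{j+1}\cdot\frac{d+1}\kappa\cdot2^{-jk/(4d)}\cdot\mathrm E_M[\mathrm{vol}(S_f^j)]\ \le\ 2(d+1)\cdot2^{\epsilon k-jk/(4d)}.$$
Since $\ell\ge8\epsilon d$ and $k/d=\Omega(1)$, the sum over $j\ge\ell$ is $O(d\cdot2^{-\epsilon k})=O(d\cdot n^{-\epsilon\beta})$.

Cases 1 and 2 contribute $O(n^{-4\epsilon})$, and the claim follows. ∎

By Claims 4.6 and 4.7, the bound in (5) is $O(d\cdot n^{-\epsilon\beta})$. This completes the proofs of Lemma 4.2 and Theorem 1.3.

### 4.5 Reductions yielding the other lower bounds

**Proof of Corollary 1.4 (lower bound):** Given an instance of $(\gamma,1,\gamma d)$-FARNESS, mix each of $P$ and $Q$ with the same point mass, giving the point mass weight $1-\alpha$. The verifier can generate samples of the new distributions from its own samples. Since EMD is a norm of $P-Q$ (by Kantorovich duality), it is multiplied by $\alpha$. So NO-instances now have $\mathrm{EMD}\le\alpha$, and YES-instances have $\mathrm{EMD}\ge\alpha\gamma^2d$. ∎

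**Proof of Theorem 1.5 (Part 2):** Take $\gamma$ from Theorem 1.3 with $\eta=1/2$. For $p\le2$, the map $x\mapsto rx$ sends the edges of $\{0,1\}^d$ to pairs at $\ell_p$-distance $r$. It sends pairs at Hamming distance more than $\gamma d$ to pairs at distance more than $r(\gamma d)^{1/p}\ge\gamma\Gamma r$. Thus it reduces the problem of Theorem 1.3 to the problem at hand.

Now let $X$ be any $d$-dimensional normed space; this also covers $p>2$. The proportional Dvoretzky–Rogers factorization [3] states that, for an absolute constant $B$, every $d$-dimensional normed space contains $d'\ge d/2$ vectors $f_i$ such that
$$\max_i|a_i|\le\Big\|\sum_ia_if_i\Big\|\le B\|a\|_2\qquad\text{for all }a\in\mathbb R^{d'}.$$
Apply it to the dual of $X$. By the left inequality and the Hahn–Banach theorem, there are vectors $u_i\in X$ of norm at most 1 such that $f_j(u_i)$ is 1 if $i=j$ and 0 otherwise. Evaluating $\sum_ja_jf_j$ at $\sum_ia_iu_i$ and using the right inequality gives $\|\sum_ia_iu_i\|\ge\|a\|_2/B$.

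So the map $x\mapsto r\sum_ix_iu_i$ sends the edges of $\{0,1\}^{d'}$ to pairs at distance at most $r$. It sends pairs at Hamming distance more than $\gamma d'$ to pairs at distance more than $r\sqrt{\gamma d'}/B$. Choosing $c_0$ small enough completes the proof. ∎

## 5 A characterization of the norms that have laconic proofs

This section proves Theorem 1.6.

### 5.1 From an embedding to a proof system

Suppose that $N\le\phi\le DN$ with $D<c$ and $\phi=\sum_i|g_i|$. View each nonzero $g_i$ as a function on $\Omega$, normalized to sum to zero, and let $G=\sum_i\|g_i\|_\infty$, which is finite. On input $(x,v)$, the channel $K$ picks $i$ with probability $\|g_i\|_\infty/G$. It outputs $x$, $i$, and a random sign of mean $g_i(v)/\|g_i\|_\infty$.

With this channel, the value of Protocol 3.1 is
$$\frac12+\frac1{4G}\cdot\frac1T\sum_x\phi(P_x-Q_x).$$
So the gap is at least $(c-D)\epsilon/(4G)$ for every $T$. This proves Part 1.

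### 5.2 From a proof system to an embedding

Suppose that $c_1(N)>D>(2^b-1)c$. We show that Definition 1.2 fails for all sufficiently small $\epsilon$. The YES-instances will have a small difference in every context, and the NO-instances a large difference in a few contexts. The directions of these differences come from a standard duality argument.

**Claim 5.1** (a witness to non-embeddability): *There are symmetric random vectors $y$ and $u$ on the unit sphere of $N$ such that $\mathrm E|g(u)|\ge D\cdot\mathrm E|g(y)|$ for every linear $g$.*

**Proof:** In the space of continuous functions on the unit sphere, the convex cone of $\ell_1$-seminorms is disjoint from the open convex set $\{f:1<f<D\}$. By the Hahn–Banach theorem, some nonzero signed measure $\tau=\tau^+-\tau^-$ is non-negative on the cone and non-positive on the open set.

The second property gives $\|\tau^-\|\ge D\|\tau^+\|$. The first property, applied to a strictly positive member of the cone, gives $\tau^+\ne0$. Draw $u$ from $\tau^+/\|\tau^+\|$ and $y$ from $\tau^-/\|\tau^-\|$, and multiply each by a random sign. The claim follows from $\int|g|\,d\tau\ge0$. ∎

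By the claim, $y$ lies almost surely in the span of the support of $u$, and we work inside this span. The set $\{\mathrm E[\xi u]:\xi\text{ is a random variable with }|\xi|\le1\}$ is convex and symmetric, and it spans this space. So it contains the ball of radius $1/B$, for some $B$.

Let $U$ be the uniform distribution on $\Omega$. Fix $\lambda>0$ such that $U\pm\nu/2$ are distributions whenever $N(\nu)\le\lambda$. Set $\rho=c\epsilon$ and $\zeta=2\rho B/\lambda$, and take $\epsilon$ small enough that $\rho\le\lambda$ and $\zeta<1/2$. For a bounded convex function $F$ on the ball of radius $\lambda$, define the non-negative quantities
$$J_y(F)=\frac{\mathrm E[F(\rho y)]-F(0)}\rho,\qquad J_u(F)=\frac{\mathrm E[F(\lambda u)]-F(0)}\lambda.$$

Let $\mathcal F_0$ consist of the non-negative affine functions on this ball. Let $\mathcal F_i$ consist of the bounded countable sums of functions $\max(F_0,F_1)$ with $F_0,F_1\in\mathcal F_{i-1}$. A sum corresponds to a verifier message, and a maximum to a prover bit.

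**Claim 5.2** (each bit roughly doubles the ratio): *Let $\alpha_0=0$ and $\alpha_i=(2\alpha_{i-1}+1/D)/(1-2\zeta)$. Then $J_y(F)\le\alpha_iJ_u(F)$ for every $F\in\mathcal F_i$.*

**Proof:** We use induction on $i$. Both sides vanish for affine functions, and both are additive. So it suffices to treat $F=\max(F_0,F_1)$, where we may assume that $\delta=F_0(0)-F_1(0)\ge0$. Note that $J_u(F_0)\le J_u(F)$. If $F_1\le F_0$ on the ball of radius $\rho$, then $J_y(F)=J_y(F_0)$ and we are done. Assume otherwise.

Write $F_a=F_a(0)+g_a+R_a$, where $g_a$ is a subgradient at 0. Then $R_a$ is convex and non-negative, and $R_a(0)=0$. Letting $g=g_1-g_0$,
$$F=F(0)+g_0+\max(R_0,\ g-\delta+R_1).$$
Let $X=\mathrm E[g(u)_+]$. By symmetry and Claim 5.1, $\mathrm E[g(y)_+]\le X/D$. Hence
$$J_y(F)\le J_y(F_0)+J_y(F_1)+X/D,\tag{8}$$
$$J_u(F)\ge\max\big(X,J_u(F_1)\big)-\delta/\lambda.\tag{9}$$

It remains to bound $\delta$. The function $G=g_++R_1$ is convex and non-negative, and $G(0)=0$. By our assumption, $\delta\le G(\nu)$ for some $\nu$ with $N(\nu)\le\rho$. Write $\nu=\rho B\cdot\mathrm E[\xi u]$ with $|\xi|\le1$. By convexity and the symmetry of $u$,
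$$\delta\le\frac{\rho B}\lambda\,\mathrm E[G(\lambda\xi u)]\le\frac{2\rho B}\lambda\,\mathrm E[G(\lambda u)]=\lambda\zeta\big(X+J_u(F_1)\big).$$
Together with (9), this shows that $X$ and $J_u(F_1)$ are both at most $J_u(F)/(1-2\zeta)$. Substituting in (8) and using the induction hypothesis completes the proof. ∎

As $\epsilon\to0$, we have $\alpha_b\to(2^b-1)/D<1/c$. Fix $\epsilon$ such that $\alpha_bc<1$, and suppose that $t$ and $g$ are as in Definition 1.2. Consider instances with $(P_x,Q_x)=(U+\nu_x/2,\ U-\nu_x/2)$, where the $\nu_x$ are drawn independently in one of two ways.

- In the first, $\nu_x=\rho y$. The distance is exactly $c\epsilon$, so this is a YES-instance.
- In the second, $\nu_x=\lambda u$ with probability $\alpha_b\rho/\lambda$, and $\nu_x=0$ otherwise. The expected distance is $\alpha_bc\epsilon<\epsilon$, so this is a NO-instance with probability tending to 1 as $T\to\infty$.

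Fix all contexts except $x$. Let $F(\nu_x)$ be the maximum, over all prover strategies, of the probability that the verifier accepts and at most one of its $2t$ samples has context $x$. Then $F\le\mathrm{val}\le F+2t^2/T^2$.

When restricted to the event that at most one sample has context $x$, the verifier's factor in each transcript is a non-negative affine function of $\nu_x$. By backward induction, $F\in\mathcal F_b$. Claim 5.2 gives
$$F(0)+\rho J_y(F)\ \le\ F(0)+\alpha_b\rho J_u(F),$$
and the two sides are the expectations of $F(\nu_x)$ under the first and second ways of drawing $\nu_x$.

Switching the contexts one at a time, the expected value under the first way exceeds that under the second by at most $2t^2/T$. For large $T$, this contradicts the gap $g$. Part 2 of Theorem 1.6 follows. ∎

## References

[1] A. Andoni, P. Indyk, and R. Krauthgamer. Earth Mover Distance over High-Dimensional Spaces. In *19th SODA*, 2008.

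[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and Embedding are Equivalent for Norms. In *47th STOC*, 2015.

[3] J. Bourgain and S. J. Szarek. The Banach–Mazur Distance to the Cube and the Dvoretzky–Rogers Factorization. *Israel Journal of Mathematics*, Vol. 62, 1988.

[4] M. Bun, R. Desai, and R. Ferreira Pinto Jr. Testing Distributions Against Bounded Distinguishers. arXiv:2607.15645, 2026.

[5] C. Canonne, S. Polgar, A. V. Singh, S. A. Thyagarajan, and J. Q. Yang. Verification of Statistical Properties: Redefining the Possible. *ECCC*, TR25-199, 2025. Also arXiv:2611.26951.

[6] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a Finite Metric by a Small Number of Tree Metrics. In *39th FOCS*, 1998.

[7] A. Chiesa and T. Gur. Proofs of Proximity for Distribution Testing. In *9th ITCS*, 2018.

[8] K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld. Sublinear Time Algorithms for Earth Mover's Distance. arXiv:0904.0292, 2009.

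[9] O. Goldreich, T. Herman, and G. N. Rothblum. Interactive Proof Systems for FARNESS. *ECCC*, TR25-201, 2025.

[10] O. Goldreich, S. Vadhan, and A. Wigderson. On Interactive Proofs with a Laconic Prover. *Computational Complexity*, Vol. 11, 2002.

[11] L. H. Harper. Optimal Assignments of Numbers to Vertices. *Journal of SIAM*, Vol. 12, 1964.

[12] T. Herman and G. N. Rothblum. Proving Natural Distribution Properties is Harder than Testing Them. *ECCC*, TR25-152, 2025.

[13] R. Jain, J. Radhakrishnan, and P. Sen. Privacy and Interaction in Quantum Communication Complexity and a Theorem about the Relative Entropy of Quantum States. In *43rd FOCS*, 2002.

[14] Y. T. Kalai and R. D. Rothblum. Arguments of Proximity. In *CRYPTO*, 2015.

[15] S. Khot and A. Naor. Nonembeddability Theorems via Fourier Analysis. *Mathematische Annalen*, Vol. 334, 2006.

[16] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical Cubes and Rounding in High Dimensions. In *49th FOCS*, 2008.

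[17] R. Motwani, A. Naor, and R. Panigrahy. Lower Bounds on Locality Sensitive Hashing. *SIAM Journal on Discrete Mathematics*, Vol. 21, 2007.

[18] A. Naor. *Extension, Separation and Isomorphic Reverse Isoperimetry*. Memoirs of the European Mathematical Society, 2024.

[19] A. Naor and G. Schechtman. Planar Earthmover is not in $L_1$. *SIAM Journal on Computing*, Vol. 37, 2007.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] A. Sahai and S. Vadhan. A Complete Problem for Statistical Zero Knowledge. *Journal of the ACM*, Vol. 50, 2003.

[22] K. Wood. Quantum Interactive Proofs of Proximity. arXiv:2611.08858, 2026.
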